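# When Is the Factorized Distribution Algorithm Ahead of the Selection It Approximates?

Claude

*Autonomous unpublished manuscript*

The Factorized Distribution Algorithm (FDA) was introduced as a tractable approximation of exact proportionate selection. We ask when the approximation optimizes at least as well as its target, for an infinite population without mutation. For the Univariate Marginal Distribution Algorithm (UMDA) on a monotone fitness function with negative epistasis, we prove that the best point is in every generation at least as frequent as under exact selection. The numbers of loci and alleles, the strength of selection and the initial product distribution are arbitrary. Among positive monotone functions this property characterizes negative epistasis. We then consider all nonnegative additively decomposable functions belonging to a given factorization. FDA is always at least level in the frequency of the optima if and only if the factorization is separable. It is always at least level in the product of the average fitnesses if and only if the factorization is exact and its graph has no induced path on four vertices.

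Keywords: factorized distribution, proportionate selection, epistasis, advantage of recombination, negative lattice condition

## 1. Introduction

Proportionate selection with a fitness function $f\ge 0$ transforms the distribution $p(\mathbf x,t)$ of a population into

$$p^s(\mathbf x,t)=p(\mathbf x,t)\frac{f(\mathbf x)}{W(t)},\qquad W(t)=\sum_{\mathbf x}p(\mathbf x,t)f(\mathbf x). \tag{1}$$

Write $E_t$ for the expectation under $p(\cdot,t)$. If nothing but selection is applied for $t$ generations, the result is

$$q(\mathbf x,t)=p(\mathbf x,0)\frac{f(\mathbf x)^t}{E_0f^t}. \tag{2}$$

We call this process *exact selection*. Mühlenbein and Mahnig (1999) ask how it can be approximated without storing exponentially many probabilities. Their algorithms keep only some marginals of $p^s$. UMDA uses

$$p(\mathbf x,t+1)=\prod_i p^s(x_i,t), \tag{3}$$

and FDA uses a product of conditional distributions.

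For an optimizer, the direction of the approximation error matters as well as its size. This leads to our question: *For which fitness functions and which factorizations is the approximation at least as good as exact selection in every generation?*

Two results on FDA are related. With Boltzmann selection, a suitable factorization makes no error at all (Mühlenbein et al., 1999). With proportionate selection, Zhang and Mühlenbein (2004) proved global convergence for suitably factorized additively decomposable functions (ADF). Neither result compares the two trajectories considered here.

In population genetics, Equation 2 describes an asexual population and Equation 3 a fully recombining one. For two loci it is classical that the sign of epistasis governs the comparison (Felsenstein, 1965). Eshel and Feldman (1970) and Karlin (1973) compare the frequencies of the best two-locus genotype over all generations. We claim no novelty for two loci with two alleles. Lewis-Pye and Montalbán (2015) treat many loci with additive fitness and recurrent mutation, and obtain a long-run advantage of recombination.

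The two-locus arguments follow the sign of the correlation between the loci. For three or more loci, negative epistasis no longer determines this sign. It only gives the *negative lattice condition*, which is known for having few useful consequences (Pemantle, 2012, Section 6). We derive an inequality from this condition which is strong enough to decide the comparison.

Section 2 defines the criteria of comparison. Section 3 proves the inequality, and Section 4 applies it to UMDA. Section 5 treats overlapping sets. Section 6 determines all factorizations for which FDA is never behind.

## 2. Criteria of Comparison and Negative Epistasis

Throughout, the population is infinite, the fitness function is fixed, and both processes start from the same distribution with $W(0)>0$. We set $0^0=1$.

**Definition 1.** *An algorithm is **ahead at** $\mathbf x^*$ if $p(\mathbf x^*,t)\ge q(\mathbf x^*,t)$ for all $t$. It is **ahead in growth** if*

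$$W(0)W(1)\cdots W(t-1)\ \ge\ E_0f^t\quad\text{for all } t. \tag{4}$$

Equality is allowed in both cases. By Equation 2, the right side of Inequality 4 is the corresponding product of average fitnesses for exact selection. The first example explains why we do not compare single averages.

**Example 1:** Start UMDA uniformly on the function $y_1+y_2$ of two bits. Then

$$W(0)W(1)W(2)=1\cdot\tfrac32\cdot\tfrac74=\tfrac{21}{8}\ >\ \tfrac52=E_0(y_1+y_2)^3. \tag{5}$$

Now add a term $My_3$, where $y_3=1$ has initial odds $M^{-3}$, and let $M\to\infty$. The new term contributes nothing to $W(0)$ and $W(1)$ in the limit, so the first two bits evolve as before up to generation 2. In generation 3 the odds of $y_3=1$ tend to $8/21$ for UMDA and to $2/5$ for exact selection. Thus for large $M$ UMDA has the smaller average fitness in generation 3, although the function is linear.

Let $\mathbf x=(x_i)_{i\in I}$ with $x_i\in\{0,\ldots,m_i\}$. The variables may be bits or metavariables combining several bits. Points are ordered coordinatewise, with maximum $\vee$ and minimum $\wedge$. It is convenient to give the better alleles the smaller numbers.

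**Definition 2.** *A function $f\ge0$ is **monotone** if it is nonincreasing in each variable. It has **negative epistasis** if for all $\mathbf x,\mathbf x'$*

$$f(\mathbf x\vee\mathbf x')\,f(\mathbf x\wedge\mathbf x')\le f(\mathbf x)\,f(\mathbf x'). \tag{6}$$

**Example 2:** Let $f(\mathbf x)=h(s(\mathbf x))$ with $s(\mathbf x)=\sum_i f_i(x_i)$, where $h\ge 0$ is nondecreasing and log-concave. Number the alleles by decreasing $f_i$. Then $f$ is monotone. The values $s(\mathbf x)$ and $s(\mathbf x')$ lie between $s(\mathbf x\vee\mathbf x')$ and $s(\mathbf x\wedge\mathbf x')$, and both pairs have the same sum. Log-concavity gives Inequality 6. This covers all nonnegative separable ADFs, also after power scaling or subtraction of a fixed baseline with cutoff at zero.

**Example 3:** The function $(1-x_1x_2)(1-x_2x_3)$ of three bits is monotone and has negative epistasis. Selection from the uniform distribution gives

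$$p^s(x_1=x_3=1)=\tfrac15>\tfrac4{25}=p^s(x_1=1)\,p^s(x_3=1).$$

Hence negative epistasis can create positive correlations.

## 3. An Inequality for Boxes

Call a distribution $\mu$ *admissible* if it satisfies Inequality 6 and if $\mu(\mathbf x)>0$ implies $\mu(\mathbf x')>0$ for all $\mathbf x'\le\mathbf x$. In particular $\mu(\mathbf 0)>0$. Let $X$ have distribution $\mu$, and let $X_{-i}$ denote all coordinates except the $i$-th.

The first lemma adapts the entropy proof of the inequality of Loomis and Whitney (1949), which rests on an inequality of Han (1978).

**Lemma 1.** *For admissible $\mu$,*

$$\ln\mu(\mathbf 0)\ \le\ \sum_i E\ln\mu(X_i=0\mid X_{-i}). \tag{7}$$

**Proof:** Let $\mu(\mathbf x)>0$. Write $T_i\mathbf x$ for $\mathbf x$ with coordinate $i$ set to zero, and put $\mathbf x^{(i)}=(x_1,\ldots,x_i,0,\ldots,0)$. Inequality 6, applied to $\mathbf x^{(i)}$ and $T_i\mathbf x$, gives

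$$\frac{\mu(\mathbf x^{(i)})}{\mu(\mathbf x^{(i-1)})}\ \ge\ \frac{\mu(\mathbf x)}{\mu(T_i\mathbf x)}=\frac{\mu(X_i=x_i\mid \mathbf x_{-i})}{\mu(X_i=0\mid \mathbf x_{-i})}.$$

Multiply over $i$, take logarithms and average over $\mathbf x$. With $H$ denoting entropy,

$$-H(X)-\ln\mu(\mathbf 0)\ \ge\ -\sum_iH(X_i\mid X_{-i})-\sum_iE\ln\mu(X_i=0\mid X_{-i}).$$

The claim follows from $H(X)=\sum_iH(X_i\mid X_1,\ldots,X_{i-1})\ge\sum_iH(X_i\mid X_{-i})$. □

The next lemma is the main tool. Its left side concerns a box, whereas its right side uses the marginals of the whole distribution.

**Lemma 2.** *For admissible $\mu$ and every point $\mathbf z$,*

$$\frac{\mu(X\le\mathbf z)}{\mu(\mathbf 0)}\ \ge\ \prod_i\frac{\mu(X_i\le z_i)}{\mu(X_i=0)}. \tag{8}$$

**Proof:** Denote the factors on the right by $c_i$. For $B\subseteq I$ put

$$M(B)=\frac{\mu(X_i\le z_i\text{ for }i\in B,\ X_i=0\text{ for }i\notin B)}{\mu(\mathbf 0)},\qquad \Delta(B)=\ln M(B)-\sum_{i\in B}\ln c_i.$$

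We prove $\Delta(B)\ge0$ by induction on $|B|$. Clearly $\Delta(\emptyset)=0$.

Let $B\ne\emptyset$ and consider the random set $K=\{i\in B: X_i\le z_i\}$. Condition on a value of $K$ and a value $\mathbf v$ of $X_{I\setminus K}$ which occur together with positive probability. The conditional distribution of $X_K$ is

$$\nu(\mathbf a)\propto\mu(\mathbf a,\mathbf v),\qquad \mathbf a\le\mathbf z_K,$$

and it is admissible.

Let $\mathbf b$ be a configuration on $I\setminus K$ with $b_i\le z_i$ on $B\setminus K$ and $b_i=0$ outside $B$. Since $v_i>z_i$ on $B\setminus K$, we have $\mathbf b\le\mathbf v$. Inequality 6 for the points $(\mathbf a,\mathbf b)$ and $(\mathbf 0,\mathbf v)$ therefore gives

$$\mu(\mathbf a,\mathbf b)\ \ge\ \mu(\mathbf 0,\mathbf b)\,\frac{\nu(\mathbf a)}{\nu(\mathbf 0)}.$$

Summing over $\mathbf a$ and $\mathbf b$ yields $M(B)\ge M(B\setminus K)/\nu(\mathbf 0)$.

We apply Lemma 1 to $\nu$. For $i\in K$, the conditional probability of allele 0 under $\nu$, given the other coordinates, is

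$$\pi_i=\mu(X_i=0\mid X_i\le z_i,\ X_{-i}).$$

Hence $\ln M(B)\ge\ln M(B\setminus K)-\sum_{i\in K}E_\nu\ln\pi_i$. Averaging over $K$ and $\mathbf v$ gives

$$\ln M(B)\ \ge\ E\ln M(B\setminus K)-\sum_{i\in B}\mu(X_i\le z_i)\,E[\ln\pi_i\mid X_i\le z_i].$$

Now $E[\pi_i\mid X_i\le z_i]=1/c_i$. By Jensen's inequality,

$$\ln M(B)\ \ge\ E\ln M(B\setminus K)+E\sum_{i\in K}\ln c_i,$$

that is, $\Delta(B)\ge E\,\Delta(B\setminus K)$. By induction the terms with $K\neq\emptyset$ are nonnegative, so

$$\Delta(B)\ \ge\ \mu(K=\emptyset)\,\Delta(B).$$

Since $\mu(K=\emptyset)\le1-\mu(\mathbf 0)<1$, we obtain $\Delta(B)\ge0$. The case $B=I$ is Inequality 8. □

## 4. The Frequency of the Best Point

For the full box, Lemma 2 says that one step of UMDA produces the point $\mathbf 0$ at least as often as one step of exact selection. This statement cannot simply be iterated, because UMDA may also produce stronger competitors. We therefore show that the lead survives any number of further selection steps.

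**Theorem 1.** *Let $f$ be monotone. For an initial product distribution, let $\mathbf x^*$ consist of the smallest allele present at each locus.*

*(a) If $f$ has negative epistasis, then UMDA with proportionate selection satisfies*

$$p(\mathbf x^*,t)\ \ge\ p(\mathbf x^*,0)\,\frac{f(\mathbf x^*)^t}{E_0f^t}\qquad\text{for all }t. \tag{9}$$

*(b) If $f>0$ and Inequality 9 holds at $t=1$ for every initial product distribution, then $f$ has negative epistasis.*

**Proof:** (a) Consider one generation with product distribution $p$. Delete the absent alleles and renumber the others in order. This preserves the assumptions on $f$. The alleles of $\mathbf x^*$ never disappear, because $f(\mathbf x^*)\ge W(0)>0$. So $\mathbf x^*=\mathbf 0$. Put

$$w(\mathbf x)=\frac{f(\mathbf x)}{f(\mathbf 0)},\qquad u_i(a)=\frac{p(x_i=a)}{p(x_i=0)},\qquad u(\mathbf x)=\prod_iu_i(x_i),$$

$$Z_k(u)=\sum_{\mathbf x}u(\mathbf x)w(\mathbf x)^k.$$

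Then $1/Z_k(u)$ is the frequency of $\mathbf 0$ after $k$ steps of exact selection from $p$.

One step of UMDA replaces $u$ by $ur$, where $r(\mathbf x)=\prod_ir_i(x_i)$ and

$$r_i(a)=\frac{E_p[f\mid x_i=a]}{E_p[f\mid x_i=0]}.$$

Each $r_i$ is nonnegative and nonincreasing, since $f$ is monotone and $p$ is a product.

The selected distribution $\mu=p^s$ is admissible. It satisfies $\mu(\mathbf x)/\mu(\mathbf 0)=u(\mathbf x)w(\mathbf x)$ and $\mu(X_i=a)/\mu(X_i=0)=u_i(a)r_i(a)$. Thus Lemma 2 reads

$$\sum_{\mathbf x\le\mathbf z}u\,(w-r)\ \ge\ 0\qquad\text{for all }\mathbf z. \tag{10}$$

For $k\ge0$, each $r_i^k$ is a nonnegative combination of indicators of intervals $\{0,\ldots,z_i\}$. Hence $r^k$ is a nonnegative combination of indicators of boxes, and Inequality 10 gives $\sum u\,r^k(w-r)\ge0$. Moreover $(w^k-r^k)(w-r)\ge0$ at every point. Therefore

$$Z_{k+1}(u)-Z_k(ur)=\sum u\,w^k(w-r)\ \ge\ \sum u\,r^k(w-r)\ \ge\ 0. \tag{11}$$

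Let $u^{(t)}$ belong to generation $t$ of UMDA. Repeated use of Inequality 11 gives

$$\frac1{p(\mathbf 0,t)}=Z_0(u^{(t)})\le Z_1(u^{(t-1)})\le\cdots\le Z_t(u^{(0)})=\frac1{q(\mathbf 0,t)}.$$

(b) For positive $f$, every instance of Inequality 6 is a telescoping product of instances on unit squares. So if it fails, there are $\mathbf x$ and $i\ne j$ with

$$f(\mathbf x)f(\mathbf x+\mathbf e_i+\mathbf e_j)>f(\mathbf x+\mathbf e_i)f(\mathbf x+\mathbf e_j).$$

Start uniformly on these four points, so that $\mathbf x^*=\mathbf x$. Let $\mu_{00},\mu_{01},\mu_{10},\mu_{11}$ be their probabilities after selection. Then

$$q(\mathbf x,1)-p(\mathbf x,1)=\mu_{00}\mu_{11}-\mu_{01}\mu_{10}>0.\qquad\square$$

With Example 2 we obtain the following consequence.

**Corollary 1:** *Let $f=h(\sum_if_i(x_i))$ with $h$ nonnegative, nondecreasing and log-concave. From every positive product distribution, UMDA is ahead at every point which maximizes all $f_i$.*

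**Example 4:** The lead can be exponential. For *OneMax* on $n$ bits with uniform start, the better allele has frequency $1-\frac12(1-\frac1n)^t$ (Mühlenbein and Mahnig, 1999). At $t=n$ this gives $p(\mathbf x^*,n)\ge e^{-0.204n}$. On the other hand,

$$\frac1{q(\mathbf x^*,n)}=\sum_k\binom nk\Big(1-\frac kn\Big)^n.$$

The term $k=\lfloor n/5\rfloor$ exceeds $e^{0.277n}$ for large $n$. The optimum is then more than $e^{0.07n}$ times as frequent under UMDA.

**Example 5:** Keeping more dependencies can destroy the lead. For $0<\kappa,\lambda<1$ consider the function of four bits

$$f=\kappa^{a_1a_2}\lambda^{b_1+b_2}(1-a_1b_1)(1-a_2b_2).$$

It is monotone and has negative epistasis. Start with independent bits, with odds $U$ for $a_j=1$ and $\lambda^{-3}$ for $b_j=1$. UMDA on the four bits is ahead at $\mathbf 0$ by Theorem 1.

Now use the two metavariables $(a_j,b_j)$ instead. Allele 11 is lethal. Relative to allele 00, allele 01 has weight $\lambda^{t-3}$ and allele 10 has weight $\alpha_t$, where

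$$\alpha_0=U,\qquad \alpha_{t+1}=\alpha_t\,\frac{1+\kappa\alpha_t+\lambda^{t-2}}{1+\alpha_t+\lambda^{t-2}}.$$

As $\lambda\to0$ we get $\alpha_3\to U(2+\kappa U)/(2+U)$. Letting $U\to\infty$ afterwards,

$$\frac{p(\mathbf 0,3)}{q(\mathbf 0,3)}=\frac{4+4U+\kappa^3U^2}{(2+\alpha_3)^2}\ \longrightarrow\ \kappa.$$

Thus a model between UMDA and exact selection can be behind both, by an arbitrarily large factor.

## 5. Overlapping Sets

We now consider $n$ bits $\mathbf y$ and the general FDA step

$$p(\mathbf y,t+1)=\prod_ip^s(\mathbf y_{N_i}\mid\mathbf y_{R_i},t). \tag{12}$$

The sets $N_i$ partition the variables, $R_i\subseteq N_1\cup\cdots\cup N_{i-1}$, and $S_i=N_i\cup R_i$. From here on, an ADF is a function $g=\sum_ig_i(\mathbf y_{S_i})\ge0$ which is not identically zero. Initial distributions are positive and have the factorized form of Equation 12.

Let $G$ be the graph joining each variable of $N_i$ to all other variables of $S_i$.

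**Definition 3.** *The factorization is **exact** if every $S_i$ is complete in $G$. An exact factorization is **separable** if $G$ has no induced path on three vertices. It is **hierarchical** if $G$ has no induced path on four vertices.*

We use the following standard facts about decomposable models (Lauritzen, 1996). For an exact factorization, $G$ is chordal, and the factorized distributions are those which are products of functions on complete sets of $G$. Among them, Equation 12 gives the only one which has the same marginals as $p^s$ on all complete sets.

In the exact case FDA therefore depends only on $G$. A separable factorization is UMDA with one metavariable for each component of $G$.

By a theorem of Wolk (1962), a graph has no induced path or cycle on four vertices if and only if it is obtained from a rooted forest by joining every vertex to all its ancestors. A hierarchical factorization is thus equivalent to one in which each variable is conditioned on all its ancestors in a forest.

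Selection typically hides variance in correlations between loci (Bulmer, 1971). The next theorem gives a form of this effect for all convex functions.

**Theorem 2.** *For a hierarchical factorization, an ADF $g$ and every convex $\varphi:\mathbb R\to\mathbb R$,*

$$\sum_{\mathbf y}p(\mathbf y,t+1)\,\varphi(g(\mathbf y))\ \ge\ \sum_{\mathbf y}p^s(\mathbf y,t)\,\varphi(g(\mathbf y)). \tag{13}$$

*Consequently FDA is ahead in growth.*

**Proof:** We prove Inequality 13 for every factorized $p$ with $W>0$, by induction on $n$. For $n=1$ it is an equality.

Suppose the forest is a single tree. The root has the same marginal on both sides. Given a value of the root which survives selection, the step is an FDA step on the forest of its subtrees. The claim follows by induction and averaging.

Otherwise split the trees into two nonempty groups. Then $g=A+B$, where $A$ and $B$ depend on different groups and are independent under $p$. Put $a=A-EA$ and $b=B-EB$. The selected distribution is $p\,(1+(a+b)/W)$. The product of its two group marginals is $p\,(1+a/W)(1+b/W)$. Passing from the first to the second changes the expectation of $\varphi(g)$ by $E[ab\,\varphi(A+B)]/W^2$.

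Let $A',B'$ be independent copies of $A,B$. Symmetrization gives

$$4E[ab\,\varphi(A+B)]=E\big[(A-A')(B-B')\,D\big],$$

$$D=\varphi(A+B)-\varphi(A'+B)-\varphi(A+B')+\varphi(A'+B').$$

By convexity $(A-A')(B-B')D\ge0$, so the change is nonnegative.

The first group marginal results from proportionate selection with the ADF $A+EB\ge0$. By induction, replacing it by its factorization does not decrease the expectation of any convex function of $A$. This applies to $\varphi(A+B)$ for each value of $B$. The same argument for the second group completes the proof of Inequality 13.

Finally take $\varphi(s)=\max(s,0)^k$. This gives $W(t)\,E_{t+1}g^k\ge E_tg^{k+1}$ for all integers $k\ge0$. Hence

$$E_0g^t\le W(0)\,E_1g^{t-1}\le\cdots\le W(0)\cdots W(t-1).\qquad\square$$

**Corollary 2:** *Every nonnegative ADF whose interaction graph has treewidth $k$ has a hierarchical factorization with at most $n(2n)^{k+1}$ parameters. With this factorization FDA is ahead in growth, and from the uniform distribution*

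$$W(t-1)\ \ge\ 2^{-n/t}\max g\qquad(t\ge1). \tag{14}$$

**Proof:** We use the standard recursive dissection (Bodlaender et al., 1995). Remove at most $k+1$ vertices so that each remaining component has at most half of the vertices. Arrange the removed vertices as a path and attach the forests of the components below it. Each interaction then lies on a branch, and each branch has at most $(k+1)(1+\log_2n)$ vertices. This gives the number of parameters.

FDA preserves the selected marginals on complete sets, so $W(t+1)=E_tg^2/W(t)\ge W(t)$. By Theorem 2, $W(t-1)^t\ge E_0g^t\ge2^{-n}(\max g)^t$. □

## 6. Characterization of the Factorizations

**Theorem 3.** *Fix a factorization of the form of Equation 12, and use proportionate selection.*

*(a) FDA is ahead at every optimum, for all ADFs and all initial distributions, if and only if the factorization is separable.*

*(b) FDA is ahead in growth, for all ADFs and all initial distributions, if and only if the factorization is hierarchical.*

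*In each negative case there is a counterexample with uniform initial distribution.*

**Proof:** Sufficiency follows from Corollary 1 and Theorem 2. For necessity we start from the uniform distribution.

*The factorization is not exact.* Some $S_i$ contains nonadjacent variables $y_a,y_b$. Take $g=1+|y_a-y_b|$. If a set $S_j$ does not contain both variables, its selected marginal is uniform. If it contains both, they lie in $R_j$. In either case $p^s(\mathbf y_{N_j}\mid\mathbf y_{R_j})$ is uniform. So FDA never moves, and it falls behind by both criteria.

In the remaining cases the factorization is exact and $g$ will depend only on an induced path of $G$. A complete set meets such a path in at most one edge. By the uniqueness statement of Section 5, FDA acts on the path as the chain factorization, while the other bits stay independent and uniform.

*There is an induced path $y_1,y_2,y_3$.* Take $g=(1-y_2)(y_1+y_3)+3y_2$. The optima are the points with $y_2=1$. Given $y_2=0$, FDA acts as UMDA on $y_1+y_3$. By Equation 5, the odds of $y_2=1$ in generation 3 are $27/(21/8)$ for FDA and $27/(5/2)$ for exact selection. FDA is behind, which proves (a).

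*There is an induced path $y_1,\ldots,y_4$.* For $0<\gamma\le1$ take

$$g=y_1y_2+\gamma\,|y_2-y_3|+y_3y_4. \tag{15}$$

By symmetry we can put

$$P=p(y_2=y_3=1),\qquad Q=p(y_2=1,y_3=0)=p(y_2=0,y_3=1),$$

$$v=p(y_1=1\mid y_2=1)=p(y_4=1\mid y_3=1),\qquad \omega=\frac{v}{1-v}.$$

The difference equations are

$$P'=\frac{2v}{W}P,\qquad Q'=\frac{v+\gamma}{W}Q,\qquad \omega'=\omega\Big(1+\frac1\rho\Big),\qquad \rho=\frac{Pv+Q\gamma}{P+Q}. \tag{16}$$

Let $\gamma<1$. Since $\rho\le1$, we have $v_t\to1$ and then $P_t/Q_t\to\infty$. Points with $y_2=y_3=0$ vanish after one step, so $P_t\to1$. The first difference equation gives

$$2^{-t}\prod_{s<t}W(s)\ \longrightarrow\ P_0\prod_{s\ge0}v_s. \tag{17}$$

The maximum 2 is attained only at 1111, so $2^{-t}E_0g^t\to P_0v_0^2$. FDA is therefore behind in growth for large $t$ if $\prod_{s\ge1}v_s<v_0=\frac12$.

It suffices to show $\prod_{s=1}^6v_s<\frac12$ at $\gamma=1$, since by continuity this persists for $\gamma$ slightly below 1. At $\gamma=1$ the ratio $P/Q$ does not increase, so $\theta=P/(P+Q)\le\frac12$. Also $\rho=1-\theta/(1+\omega)$, and hence

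$$\omega'=2\omega+\frac{\theta\omega}{1+\omega-\theta}\le2\omega+\tfrac12.$$

We have $\omega_1=7/3$. Thus $\omega_2,\ldots,\omega_6$ are at most $31/6$, $65/6$, $133/6$, $269/6$ and $541/6$. It follows that

$$\prod_{s=1}^6\frac1{v_s}\ \ge\ \frac{10}{7}\cdot\frac{37}{31}\cdot\frac{71}{65}\cdot\frac{139}{133}\cdot\frac{275}{269}\cdot\frac{547}{541}\ >\ 2.01.$$

This proves (b). □

**Example 6:** From other initial distributions the loss can be large. Measure it by $C=\sum_t\ln(\max g/W(t))$, the logarithmic form of Haldane's (1957) cost of selection. Take Equation 15 with $\gamma=\frac12$, $P_0=Q_0=\frac14$ and $v_0=\varepsilon$. Exact selection has $C=\ln4+2\ln(1/\varepsilon)$.

For FDA, as long as $v\le\frac12$ we have $P\le Q$, hence $\rho\ge\frac14$ and $v'\le5v$. So $v_s\le5^s\varepsilon$ whenever $5^s\varepsilon\le\frac12$. Equation 17 gives

$$C\ \ge\ (1-o(1))\,\frac{\ln^2(1/\varepsilon)}{2\ln5}\qquad(\varepsilon\to0).$$

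The ratio of the two costs is thus unbounded on a chain of three sets. For a hierarchical factorization it is at most 1, by Theorem 2.

## 7. Conclusion

For monotone functions with negative epistasis, UMDA produces the best point at least as often as exact selection in every generation. This extends the classical two-locus comparison, in the case of complete recombination without mutation, to any number of loci and alleles. It holds although the selected loci need not be negatively correlated, and it can fail for a model which keeps more dependencies.

For overlapping ADFs, exactness of the factorization does not decide the comparison. An induced path on three variables allows FDA to fall behind at the optima. An induced path on four allows it to fall behind in growth. For bounded treewidth, the second loss can always be avoided with polynomially many parameters.

We have not treated finite populations or truncation selection. We also leave open how far FDA can fall behind in growth on a long chain with uniform initialization.
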